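# A Root Condition for the Patchy Method for the Hamilton-Jacobi-Bellman Equation and the Limits of its Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the error bound of Hunt and Krener for the patchy method can be improved near the origin. With polynomials of degree $d+1$ and steps of length at most $h$, that bound is of order $L^ih^{d+2}$ on the $i$th patch of a sequence. We replace $L^i$ by a power of $i$ for sequences that move steadily outward from an initial patch of size comparable to $h$. We then show that for every $d\ge2$ the power required can be arbitrarily large, that exponential growth occurs for geometrically spaced patch points, and that the error can tend to infinity as $h\to0$. These lower bounds come from an explicit root condition, which governs the error along rays in the plane. If the closed loop matrix $A$ satisfies $A+A^T\preceq0$, the condition holds for all degrees and all noninvariant rays exactly when $(\operatorname{tr}A)^2\le8\det A$.

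## 1. Introduction

This paper concerns the accuracy of the patchy method for minimizing

$$\int_0^\infty \Big(q(x)+\tfrac12r(x)u^2\Big)\,dt\qquad\text{subject to}\qquad \dot x=f(x)+g(x)u, \tag{1.1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R$, and the state must be steered to the origin. We write $\pi$ for the optimal cost and $\kappa$ for the optimal feedback.

The method was introduced by Navasca and Krener [10], and we use the version of Hunt and Krener [6]. It begins with the Taylor polynomial $\pi^0$ of degree $d+1$ of $\pi$ at $x^0=0$. It then visits *patch points* $x^1,x^2,\dots$, and computes a polynomial $\pi^{i+1}$ at $x^{i+1}$ from the polynomial $\pi^i$. If consecutive points are at most $h$ apart and $i$ is not too large, the bound of [6, §3] on the $i$th patch is

$$|\pi(x)-\pi^i(x)|\le K\Big(\frac{L^i-1}{L-1}+1\Big)h^{d+2}. \tag{1.2}$$

Hunt and Krener point out that (1.2) does not give convergence under refinement. Their analysis leaves open whether the growth in $i$ belongs to the method or to the proof.

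We first show, in any dimension, that $L^i$ can be replaced by a power $i^\gamma$ if $\|x^1\|$ is comparable to $h$ and the sequence moves steadily outward (Theorem 3.2). Our main results show that little more is true.

Let $n=2$, and let $v$ be a unit vector that is not an eigenvector of the closed loop matrix $A$. We define an explicit polynomial of degree $d+1$ and write $\alpha_d(v)$ for the largest real part of its zeros. For finely spaced patch points near the origin and near the ray through $v$, Theorem 4.2 gives two cases.

* If $\alpha_d(v)<d+2$, the error at $x^i$ is $O(\|x^i\|^{d+2})$ however many patches there are. For generic data it has exactly this order, so the method does not converge as $h\to0$.
* If $\alpha_d(v)>d+2$, then for generic data the error grows like $\|x^1\|^{d+2}(\|x^i\|/\|x^1\|)^{\alpha_d(v)}$, up to an arbitrarily small change in the exponent. This continues until the relative error reaches a fixed size, at a distance from the origin that tends to zero with $h$.

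We call $\alpha_d(v)<d+2$ the *root condition*. It always holds for $d=1$. Whenever the closed loop poles are real with ratio greater than $3+2\sqrt2$, it fails on some rays for all large $d$. This threshold is sharp when $A+A^T\preceq0$. For $d\ge3$ and a large ratio, the worst exponent is at least a constant times the product of the ratio and the degree (Theorem 5.1).

In §6 we deduce three lower bounds for every $d\ge2$. No single exponent $\gamma$ serves for all problems. Exponential growth occurs for geometrically spaced points. For some problems with $g\equiv0$, the error on a fixed segment tends to infinity as $h\to0$.

Like (1.2), these results concern individual sequences of patch points. They do not rule out better behavior for special placements, such as those that follow optimal trajectories. We do not treat the borderline case $\alpha_d(v)=d+2$.

### 1.1. The Hamilton-Jacobi-Bellman PDE

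Eliminating the control gives the Hamilton-Jacobi-Bellman (HJB) equation

$$H(x,\nabla\pi(x))=0,\qquad H(x,p)=p\cdot f(x)+q(x)-\frac{(p\cdot g(x))^2}{2r(x)}. \tag{1.3}$$

The optimal direction is $\partial_pH(x,\nabla\pi)=f+g\kappa$. Al'brekht [3] showed how to compute the Taylor series of $\pi$ at the origin, and Lukes [9] developed the local existence theory.

### 1.2. Earlier work on accuracy

To our knowledge, (1.2) is the best published estimate for this method, and no lower bound has been published. Aguilar and Krener developed a patchy method for the discrete time Bellman equation [2]. They also obtained uniformly convergent patchy approximations for a Francis-Byrnes-Isidori equation [1], using the periodic orbits on a two dimensional center manifold. Cacace, Cristiani and Falcone [4] examined the limitations of grid based single-pass methods. The main obstruction there comes from anisotropy combined with shocks, whereas our solutions are smooth.

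The name of the root condition, and the idea that a parasitic solution can overwhelm a small truncation error, come from Dahlquist's theory of multistep methods [5]. To locate the zeros we use three standard tools: interlacing, value regions for continued fractions [7], and ratio asymptotics for recurrences with varying coefficients, as in Kuijlaars and Van Assche [8]. We prove the versions that we need.

## 2. The patchy method

### 2.1. Assumptions on the optimal control problem

We assume the following near the origin.

1. The functions $f,g,q,r$ and $\pi$ are $C^\infty$, with $f(0)=0$ and $r>0$.
2. We have $q(x)=\frac12x^TQx+O(\|x\|^3)$ with $Q$ positive definite.
3. The pair $(F,G)=(f'(0),g(0))$ is stabilizable.

A superscript $[k]$ denotes the terms of degree $k$ in a Taylor series at the origin. Then $\pi^{[2]}$ is the positive definite cost of the linear-quadratic approximation, and $A=(f+g\kappa)'(0)$ is Hurwitz. Set

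$$D=d+1\ge2,\qquad \Theta=\pi^{[d+2]},\qquad \mathcal LU(x)=\nabla U(x)\cdot Ax .$$

The form $\mathcal L\pi^{[2]}$ is negative definite. Thus $\pi$ is locally a strict Lyapunov function, as required in [6].

Let $\mathcal P$ be the space of polynomials of degree at most $D$, with a fixed norm. Let $J_yU\in\mathcal P$ be the Taylor polynomial of $U$ at $y$, and let $\partial_w$ denote differentiation along a constant vector $w$. Constants may depend on the problem and on $d$. They never depend on $h$ or on the size of the initial (Al'brekht) patch, which must shrink with $h$ because $\|x^1\|\le h$.

### 2.2. The step to a new patch point

We call $\Pi\in\mathcal P$ *admissible at $y$* if $H(x,\nabla\Pi(x))=O(\|x-y\|^{D})$. Given $\Pi=\pi^i$ and $y=x^{i+1}$, the method of [6, §2] defines $\Pi^+=\pi^{i+1}\in\mathcal P$ by four conditions.

* **(P1)** $\Pi^+(y)=\Pi(y)$.
* **(P2)** $\nabla\Pi^+(y)=z\nabla\Pi(y)$, where $z$ is the positive root of $H(y,z\nabla\Pi(y))=0$.
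* **(P3)** $\Pi^+$ is admissible at $y$.
* **(P4)** $\partial_w^k\Pi^+(y)=\partial_w^k\Pi(y)$ for $2\le k\le D$ and all $w$ orthogonal to $\dot y=\partial_pH(y,\nabla\Pi^+(y))$.

Condition (P3) is the computation of the characteristic derivatives by differentiating the HJB equations. Condition (P4) is the inheritance of the remaining derivatives. The polynomial $\pi^i$ depends only on $x^1,\dots,x^i$, so the shapes of the patches play no part below. We write

$$t_i=\|x^i\|,\qquad v_i=x^i/t_i,\qquad \mathcal E_i=\max_{1\le j\le i}|\pi(x^j)-\pi^j(x^j)| .$$

### 2.3. Rescaling

Define

$$H_t(x,p)=t^{-2}H(tx,tp),\qquad U_t(x)=t^{-2}\pi(tx),\qquad \Pi_i(x)=t_i^{-2}\pi^i(t_ix).$$

Both $H_t$ and $U_t$ extend smoothly through $t=0$, with $U_0=\pi^{[2]}$ and $\partial_pH_0(x,\nabla U_0(x))=Ax$. Taylor's formula gives

$$U_t=\Pi^0_t+t^d\Theta_t,\qquad \Pi^0_t(x)=t^{-2}\pi^0(tx)\in\mathcal P, \tag{2.1}$$

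where $\Theta_t(x)$ is smooth in $(t,x)$ and $\Theta_0=\Theta$.

Let $\phi(t,y,\Pi)$ be the result of (P1)–(P4) with $H_t$ in place of $H$. Admissibility of a rescaled polynomial also refers to $H_t$. The four conditions commute with rescaling, so

$$\Pi_1=\phi(t_1,v_1,\Pi^0_{t_1}),\qquad \Pi_{i+1}(x)=\|y\|^{-2}\phi(t_i,y,\Pi_i)(\|y\|x),\quad y=x^{i+1}/t_i. \tag{2.2}$$

The next lemma provides estimates that are uniform down to the origin.

**Lemma 2.1.** *Let $\mathcal K\subset\mathbb R^n\setminus\{0\}$ be compact. Then $\phi$ is defined and smooth near $\{0\}\times\mathcal K\times\{U_0\}$. There it fixes every polynomial that is admissible at $y$, in particular $J_yU_t$. The derivative $\partial_\Pi\phi(0,y,U_0)$ maps $\chi$ to the polynomial $\chi^+$ determined by*

$$\begin{gathered}\chi^+(y)=\chi(y),\qquad \nabla\chi^+(y)=\nabla\chi(y)-\frac{\mathcal L\chi(y)}{\mathcal LU_0(y)}\nabla U_0(y),\\ \mathcal L\chi^+=O(\|x-y\|^D),\qquad \partial_w^k\chi^+(y)=\partial_w^k\chi(y)\quad(w\perp Ay,\ 2\le k\le D).\end{gathered} \tag{2.3}$$

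*Proof.* The function $z\mapsto H_0(y,z\nabla U_0(y))$ vanishes at $z=1$ with derivative $\mathcal LU_0(y)<0$. The implicit function theorem gives a smooth root in (P2). It is the only positive root, since $H_t(y,\cdot)$ is concave and $H_t(y,0)>0$. The vector $\dot y$ is close to $Ay\neq0$.

Let $X_k$ be the part of $\Pi^+$ of degree $k\ge2$ in $x-y$. The terms of degree $k-1$ in (P3) prescribe $\partial_{\dot y}X_k$ in terms of the lower parts. Condition (P4) prescribes $X_k$ on $\dot y^\perp$. These data determine $X_k$ uniquely and smoothly.

An admissible polynomial satisfies all four conditions with $z=1$, so it is fixed. Differentiating the conditions gives (2.3). The variation of $\dot y$ contributes nothing in (P4), because $\Pi^+-\Pi=0$ at the base point. ∎

## 3. A polynomial error bound for the patchy method

**Definition 3.1.** Let $\ell_i=\sum_{j<i}\|x^{j+1}-x^j\|$ and $0<\theta\le1$. A sequence with steps of length at most $h$ is *$\theta$-outgoing* if $t_1\ge\theta h$ and $t_i\ge\theta\ell_i$ for all $i$.

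**Theorem 3.2.** *For each $\theta$ there are constants $K$ and $\gamma$ with the following property. If a sequence is $\theta$-outgoing and $Ki^{\gamma-2}h^d\le1$, then $\pi^i$ is defined. For $\|x-x^i\|\le h/\theta$, every partial derivative of order $0\le k\le d+1$ satisfies*

$$|\partial^k(\pi-\pi^i)(x)|\le K\,i^{\gamma}h^{d+2-k}.$$

*Proof.* Put $\Delta_i=\Pi_i-J_{v_i}U_{t_i}$ and $\varepsilon_i=\|\Delta_i\|+t_i^d$. By (2.1), (2.2) and Lemma 2.1, $\varepsilon_1\le Ch^d$.

Suppose that $\varepsilon_i$ is below a small fixed constant. Let $t=t_i$, $y=x^{i+1}/t$ and $s=\|y-v_i\|$. Since $t\ge\theta^2h$ and $t_{i+1}\ge\theta t$, the point $y$ lies in the fixed annulus $\theta\le\|y\|\le1+\theta^{-2}$.

The difference $\phi(t,y,\Pi_i)-\phi(t,y,J_{v_i}U_t)$ equals $\Delta_i$ when $y=v_i$, because both polynomials are admissible there. As $\partial_\Pi\phi$ is Lipschitz in $y$, this difference is in general $\Delta_i+O(s\|\Delta_i\|)$. Also $J_{v_i}U_t-J_yU_t=O(st^d)$ by (2.1), and $\phi(t,y,\cdot)$ fixes $J_yU_t$. Hence

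$$\phi(t,y,\Pi_i)-J_yU_t=\Delta_i+O(s\varepsilon_i).$$

The dilation in (2.2) maps the left side to $\Delta_{i+1}$ and has norm $1+O(s)$ on $\mathcal P$. Moreover $s\le\theta^{-1}(\ell_{i+1}/\ell_i-1)$. By Bernoulli's inequality,

$$\varepsilon_{i+1}\le(1+Cs)\varepsilon_i\le(\ell_{i+1}/\ell_i)^{\gamma-2}\varepsilon_i,\qquad \gamma=2+\max(1,C/\theta).$$

Since $\ell_i/\ell_1\le i/\theta$, we obtain $\varepsilon_i\le C'i^{\gamma-2}h^d$. For large $K$, the hypothesis keeps this small and the induction continues.

Finally, if $\|x-x^i\|\le h/\theta$, then $\|x/t_i\|\le1+\theta^{-2}$. By (2.1), $|\partial^k(\pi-\pi^i)(x)|\le Ct_i^{2-k}\varepsilon_i$. The result follows from $\theta^2h\le t_i\le ih$. ∎

## 4. The error along a ray

From now on $n=2$, $\tau=\operatorname{tr}A<0$ and $\delta=\det A>0$. A *direction* is a unit vector $v$ that is not an eigenvector of $A$. Constants may now depend on $v$.

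### 4.1. The root condition

Given a direction $v$, set

$$c=-\frac{v\cdot Av}{\|Av\|^2},\qquad w=v+cAv,\qquad S=2+c\tau,\qquad P=1+c\tau+c^2\delta. \tag{4.1}$$

Then $w\ne0$ is orthogonal to $Av$, and $S$ and $P$ are the trace and determinant of $I+cA$. Define monic polynomials in $\alpha$ by

$$B_0=1,\qquad B_1=\alpha,\qquad B_{k+1}=(\alpha-kS)B_k+kP(\alpha-k+1)B_{k-1}. \tag{4.2}$$

Let $\alpha_d=\alpha_d(v)$ be the largest real part of a zero of $B_{d+1}$.

Two cases are immediate. If $c=0$, then $B_{d+1}=\alpha(\alpha-1)\cdots(\alpha-d)$. For any $c$ we have $B_2=\alpha(\alpha-1+c^2\delta)$, so $\alpha_1\le1$. Thus the root condition $\alpha_d<d+2$ can fail only if $c\ne0$ and $d\ge2$.

**Definition 4.1.** A sequence $0=x^0,x^1,\dots,x^N$ is *$\eta$-radial* if:

1. it lies in the ball $\|x\|\le\eta$;
2. every step $x^{i+1}-x^i$ is nonzero and makes an angle of at most $\eta$ with $v$;
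3. $\|x^{i+1}-x^i\|\le\eta t_i$ for $i\ge1$.

The steps may be arbitrarily short and need not be equal. In particular, they may be determined by level curves of the computed cost.

**Theorem 4.2.** *Let $v$ be a direction.*

*(a) Suppose that $\alpha_d<d+2$. There are $K,\epsilon>0$ such that, for all small $\eta$, the method is defined along every $\eta$-radial sequence and*

$$\left|\frac{\pi(x^i)-\pi^i(x^i)}{t_i^{d+2}}-\frac{\partial_w^{d+1}\Theta(v)}{B_{d+1}(d+2)}\right|\le K\big(\eta+(t_1/t_i)^\epsilon\big). \tag{4.3}$$

*(b) Suppose that $\alpha_d>d+2$. There is a proper subspace $\mathcal N$ of the forms of degree $d+2$, depending only on $A,\pi^{[2]},v,d$, such that the following holds if $\Theta\notin\mathcal N$. For every $\epsilon>0$ there are $\eta,K>0$ such that every $\eta$-radial sequence has an index $m\le N$ for which $\pi^1,\dots,\pi^m$ are defined and*

$$K^{-1}(t_i/t_1)^{\alpha_d-\epsilon}\le \frac{\mathcal E_i}{t_1^{d+2}}\le K(t_i/t_1)^{\alpha_d+\epsilon}. \tag{4.4}$$

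*The upper bound holds for all $i\le m$, and the lower bound for those with $t_i\ge Kt_1$. Furthermore $\mathcal E_m\le Kt_m^2$, and either $m=N$ or $\mathcal E_m\ge t_m^2/K$.*

In case (a), if $\partial_w^{d+1}\Theta(v)\ne0$, the error at a fixed point of the ray near the origin stays bounded away from zero as $h\to0$. Its order $t_i^{d+2}$ is that of the single polynomial $\pi^0$. In case (b), the patchy solution is worse than $\pi^0$ by an unbounded factor.

The conditions on $\Theta$ are generic conditions on the data. Indeed, the terms of degree $d+2$ in (1.3) read $\mathcal L\Theta=-q^{[d+2]}+\cdots$, where the omitted terms do not involve $q^{[d+2]}$. The operator $\mathcal L$ is invertible on forms of positive degree because $A$ is Hurwitz.

The proof of Theorem 4.2 follows three lemmas.

### 4.2. A recurrence for the error

We measure the error by the vectors $E^i,Y^i\in\mathbb R^{D+1}$ given by

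$$E^i_k=\partial_w^k(\Pi_i-U_{t_i})(v_i)\quad(0\le k\le D),\qquad Y^i=t_i^{-d}E^i .$$

Thus $Y_0^i=t_i^{-d-2}(\pi^i-\pi)(x^i)$. Let $\sigma_i=\log(t_{i+1}/t_i)$, and let $\mathbf e$ be the last coordinate vector.

Since $w$ and $Av$ are independent, each $E\in\mathbb R^{D+1}$ determines a unique $\chi_E\in\mathcal P$ with

$$\mathcal L\chi_E=O(\|x-v\|^D),\qquad \partial_w^k\chi_E(v)=E_k\quad(0\le k\le D).$$

Define matrices $M,T$ and a vector $b$ by

$$(ME)_k=\partial_w^k(x\cdot\nabla\chi_E)(v),\qquad T=M-(d+2)I,\qquad b=-\partial_w^D\Theta(v)\,\mathbf e .$$

Finally, define $Y^{\rm in}$ by

$$Y^{\rm in}_k=-\partial_w^k\Theta(v)\ \ (k\ne1),\qquad Y^{\rm in}_1=-\partial_{w'}\Theta(v),\qquad w'=w-\frac{\partial_wU_0(v)}{\mathcal LU_0(v)}Av .$$

The first lemma says that the error follows a linear differential equation in the variable $\log t$.

**Lemma 4.3.** *For an $\eta$-radial sequence with $\eta$ small, $Y^1=Y^{\rm in}+O(\eta)$. As long as $\eta+\|E^i\|$ stays below a fixed constant, the next polynomial is defined and*

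$$Y^{i+1}=Y^i+\sigma_i\Big[TY^i+b+O\big((\eta+\|E^i\|)(1+\|Y^i\|)\big)\Big]. \tag{4.5}$$

*Proof.* By (2.1), $\Pi^0_{t_1}-J_{v_1}U_{t_1}=-t_1^d(J_v\Theta+O(\eta))$. The formula for $Y^1$ follows from (2.2) and (2.3).

Let $(t,a)$ be near $(0,v)$. The polynomials near $U_0$ that are admissible at $a$ are smoothly parametrized by $E=(\partial_w^k(\Pi-U_t)(a))_{k}$. To see this, first solve $H_t(a,p)=0$ for $p\cdot Av$ in terms of $p\cdot w$. Then determine the higher derivatives degree by degree as in Lemma 2.1, using the fact that $\partial_pH_t$ is transversal to $w$. Write $\Pi(t,a,E)$ for the result. We have $\Pi(t,a,0)=J_aU_t$, and the derivative in $E$ at $(0,v,0)$ is $E\mapsto\chi_E$.

Define the smooth map

$$\Phi_k(t,a,\zeta,E)=\partial_w^k\big[\phi(t,a+\zeta,\Pi(t,a,E))-U_t\big](a+\zeta).$$

By induction and continuity, $\Pi_i$ stays in the range of the parametrization. So (2.2) gives

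$$E_k^{i+1}=e^{(k-2)\sigma_i}\Phi_k(t_i,v_i,\zeta_i,E^i),\qquad \zeta_i=\frac{x^{i+1}-x^i}{t_i}=\sigma_i(v+O(\eta)). \tag{4.6}$$

Lemma 2.1 shows that $\Phi=E$ at $\zeta=0$. Together with (2.1), it also shows that at $E=0$ the map $\Phi$ is $t^d$ times a smooth map. Hence $\Phi-E$ is the sum of a term bilinear in $(\zeta,E)$ and $t^d$ times a term linear in $\zeta$, both with smooth coefficients. Freezing the coefficients at $(0,v,0,0)$ gives

$$\Phi=E+\sigma_i\big[M'E+t^db'+O\big((\eta+\|E\|)(\|E\|+t^d)\big)\big] \tag{4.7}$$

at the arguments in (4.6), for some constant $M'$ and $b'$.

To identify these constants, put $\chi=\chi_E+J_v\Theta-\Theta$ and $y=(1+s)v$. Let $\chi^+$ be the image of $J_y\chi$ under (2.3). Then $(M'E+b')_k$ is the derivative of $\partial_w^k\chi^+(y)$ at $s=0$. Now $w\perp Ay$, and $\mathcal L\chi(y)=O(s^D)=O(s^2)$. So (2.3) gives $\partial_w^k\chi^+(y)=\partial_w^k\chi(y)+O(s^2)$ for all $k\le D$. Therefore

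$$(M'E)_k=\partial_v\partial_w^k\chi_E(v)=(ME)_k-kE_k,\qquad b'=-\partial_v\partial_w^D\Theta\;\mathbf e=b .$$

The last equality holds because $\partial_w^D\Theta$ is linear. Substituting in (4.6) and dividing by $t_{i+1}^d$ gives (4.5). ∎

The second lemma finds the spectrum of $M$ from the homogeneous first integrals of the linear closed loop.

**Lemma 4.4.** *Let $\mathbf B(\alpha)=(B_0(\alpha),\dots,B_D(\alpha))^T$. Then*

$$M\mathbf B(\alpha)=\alpha\mathbf B(\alpha)-(\alpha-D)B_D(\alpha)\,\mathbf e. \tag{4.8}$$

*The characteristic polynomial of $M$ is $(\alpha-D)B_D(\alpha)$. There is a constant $c_0>0$ such that*

$$\max_{0\le s\le1}|(e^{sT}Y)_0|\ge c_0\|Y\|\quad\text{for all }Y. \tag{4.9}$$

*Proof.* The map $(\xi,s)\mapsto e^\xi e^{sA}v$ gives local coordinates near $v$. The function $\xi(x)$ satisfies $\xi(v)=0$, $x\cdot\nabla\xi=1$ and $\mathcal L\xi=0$. For real $\alpha$, let $\psi=e^{\alpha\xi}$.

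With $W=I+cA$, the Cayley-Hamilton theorem gives $(W+sPI)(I+sW)=(1+Ss+Ps^2)W$. Applying this to $v$, we find

$$(1+Ss+Ps^2)w=(1+Ps)x+cAx\qquad\text{at }x=v+sw .$$

Along this line, therefore,

$$(1+Ss+Ps^2)\frac{d\psi}{ds}=\alpha(1+Ps)\psi. \tag{4.10}$$

Differentiating $k$ times at $s=0$ yields (4.2). Hence $\partial_w^k\psi(v)=B_k(\alpha)$, and $\chi_{\mathbf B(\alpha)}=J_v\psi$.

Since $x\cdot\nabla\psi=\alpha\psi$, we get $(M\mathbf B)_k=\alpha B_k$ for $k<D$. Since $\chi_E$ has degree at most $D$, we have $(ME)_D=DE_D$. This proves (4.8) as a polynomial identity.

By (4.8), $M^T$ represents multiplication by $\alpha$ modulo $(\alpha-D)B_D$ in the basis $B_0,\dots,B_D$. This gives the characteristic polynomial. It also shows that, for $k<D$, the entry $(ME)_k$ is $E_{k+1}$ plus a combination of $E_0,\dots,E_k$. So if $(e^{sT}Y)_0$ vanishes on $[0,1]$, all the components vanish in turn. The left side of (4.9) is therefore a norm. ∎

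The third lemma shows that the truncation error of Al'brekht's polynomial is enough to excite the fastest mode.

**Lemma 4.5.** *Suppose that $\lambda=\alpha_d-d-2>0$. Let $\mathcal N$ be the set of forms $\Theta$ for which the solution of $Y'=TY+b$, $Y(0)=Y^{\rm in}$, is $o(e^{\lambda s})$ as $s\to\infty$. Then $\mathcal N$ is a proper subspace.*

*Proof.* The solution is linear in $\Theta$, so $\mathcal N$ is a subspace.

Since $c\neq0$, the vectors $v,w$ form a basis. Hence the numbers $\partial_w^k\Theta(v)$, $0\le k\le D$, can be prescribed freely. The vector $w'$ is nonzero and satisfies $\partial_{w'}U_0(v)=0$, so it is not a multiple of $v$. As $\partial_v\Theta(v)=(d+2)\Theta(v)$, it follows that $\Theta\mapsto Y^{\rm in}$ is onto.

Let $\alpha$ be a zero of $B_D$ with real part $\alpha_d$, and choose $\Theta$ so that $Y^{\rm in}=\operatorname{Re}\mathbf B(\alpha)$. Then $b=Y^{\rm in}_D\mathbf e=0$. By (4.8), $Y_0(s)=e^{\lambda s}\cos(s\operatorname{Im}\alpha)$, so $\Theta\notin\mathcal N$. ∎

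### 4.3. Proof of Theorem 4.2

(a) By Lemma 4.4, $T$ is Hurwitz, and the solution of $TY^*+b=0$ is

$$Y^*=-\frac{\partial_w^D\Theta(v)}{B_D(d+2)}\,\mathbf B(d+2).$$

Choose an inner product and $\epsilon>0$ with $\langle Y,TY\rangle\le-2\epsilon\|Y\|^2$. Let $R=\|Y^{\rm in}-Y^*\|+1$. As long as $\|Y^i-Y^*\|\le R$, we have $E^i=O(\eta)$, and (4.5) gives

$$\|Y^{i+1}-Y^*\|\le(1-\epsilon\sigma_i)\|Y^i-Y^*\|+C\eta\sigma_i .$$

By induction, $\|Y^i-Y^*\|\le(t_1/t_i)^\epsilon\|Y^1-Y^*\|+C\eta/\epsilon$. For small $\eta$ this never exceeds $R$. The component of index $0$ gives (4.3).

(b) Let $m$ be the first index with $\|E^m\|>\eta$, or let $m=N$ if there is none. Put $Z^i=(Y^i,1)$ and $Z^{\rm in}=(Y^{\rm in},1)$. For $i<m$, equation (4.5) becomes

$$Z^{i+1}=Z^i+\sigma_i\big[\hat TZ^i+O(\eta\|Z^i\|)\big],\qquad \hat T=\begin{pmatrix}T&b\\0&0\end{pmatrix}. \tag{4.11}$$

Split the space into real invariant subspaces $\mathcal X_+\oplus\mathcal X_-$ of $\hat T$, where $\mathcal X_+$ belongs to the eigenvalues with real part $\lambda=\alpha_d-d-2$. We may decrease $\epsilon$ so that all other eigenvalues have real part below $\lambda-2\epsilon$. In particular $\lambda>2\epsilon$, since $0$ is an eigenvalue. Choose inner products such that

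$$\big|\langle Z,\hat TZ\rangle-\lambda\|Z\|^2\big|\le\tfrac\epsilon2\|Z\|^2\ \text{ on }\mathcal X_+,\qquad \langle Z,\hat TZ\rangle\le(\lambda-2\epsilon)\|Z\|^2\ \text{ on }\mathcal X_- .$$

Since $\Theta\notin\mathcal N$, we have $Z^{\rm in}_+\ne0$. Fix $R$ with $\|Z^{\rm in}_-\|<R\|Z^{\rm in}_+\|$. For small $\eta$, the vector $Z^1$ lies in the cone $\|Z_-\|\le R\|Z_+\|$. If $Z^i$ lies in this cone, (4.11) gives

$$e^{(\lambda-\epsilon)\sigma_i}\le\frac{\|Z_+^{i+1}\|}{\|Z_+^i\|}\le e^{(\lambda+\epsilon)\sigma_i},\qquad \|Z_-^{i+1}\|\le e^{(\lambda-\epsilon)\sigma_i}R\|Z_+^i\| .$$

So the cone is preserved, and

$$C^{-1}(t_i/t_1)^{\lambda-\epsilon}\le\|Z^i\|\le C(t_i/t_1)^{\lambda+\epsilon}\qquad(i\le m), \tag{4.12}$$

with $C$ independent of $\eta$. This proves the upper bound in (4.4).

For the lower bound, we must show that the growth appears in the value of the cost. Suppose that $t_i/t_1$ is large. Let $k$ be the last index with $\log(t_i/t_k)\ge1$, and put $s_j=\log(t_j/t_k)$ for $k\le j\le i$. The discrete Gronwall inequality applied to (4.11) gives $Z^j=e^{s_j\hat T}Z^k+O(\eta\|Z^k\|)$. Hence

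$$Y_0^j=(e^{s_jT}Y^k)_0+O(1+\eta\|Y^k\|).$$

Every point of $[0,1]$ is within $\eta$ of some $s_j$. So (4.9) gives $\max_j|Y^j_0|\ge(c_0-C\eta)\|Y^k\|-C$. By (4.12), there are $K_0,c_1>0$, independent of small $\eta$, such that

$$\mathcal E_i\ge c_1t_i^{d+2}\|Z^i\|\qquad\text{if }i\le m\text{ and }t_i\ge K_0t_1. \tag{4.13}$$

This completes the proof of (4.4).

The vectors $E^1,\dots,E^m$ are $O(\eta)$, so $\mathcal E_m\le Kt_m^2$. If $m<N$, then $\|Y^m\|>\eta t_m^{-d}\ge1/\eta$, because $d\ge2$. For small $\eta$, (4.12) then forces $t_m\ge K_0t_1$, and (4.13) gives $\mathcal E_m\ge c_1\eta t_m^2$. ∎

## 5. When the root condition holds

Let $\Lambda=\tau^2/\delta$. For real poles with ratio $\varrho\ge1$, we have $\Lambda=\varrho+2+\varrho^{-1}$. Thus $\Lambda>8$ exactly when the poles are real and $\varrho>3+2\sqrt2$.

**Theorem 5.1.**

*(a) If $A+A^T\preceq0$ and $\Lambda\le8$, then $\alpha_d(v)\le d$ for every $d$ and every direction $v$.*

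*(b) If $\Lambda>8$, there is an open arc of directions $v$, each of which has $\alpha_d(v)>d+2$ for all large $d$.*

*(c) There are absolute constants $\Lambda_0,k_0,k_1>0$ such that, if $\Lambda\ge\Lambda_0$ and $d\ge3$, some direction has $\alpha_d(v)\ge k_0\Lambda d$. If also $A+A^T\preceq0$, every direction has $\alpha_d(v)\le k_1\Lambda d$.*

The proof rests on two lemmas. The threshold comes from the quantity

$$\Gamma=S-2P=c|\tau|-2c^2\delta=1-c^2\delta-P. \tag{5.1}$$

**Lemma 5.2.** *If $c\ge0$ and $\Gamma\le1$, then $\alpha_d\le d$ for all $d$.*

*Proof.* The case $c=0$ was treated in §4.1. Let $c>0$.

*Case $P\le0$.* Suppose that $\operatorname{Re}\alpha>d$. By conjugation we may assume that $\operatorname{Im}\alpha\le0$. The ratios $\rho_k=B_{k+1}/((\alpha-k)B_k)$ satisfy

$$\rho_0=1,\qquad \rho_k=1+\frac{k}{\alpha-k}\Big(1-S+\frac{P}{\rho_{k-1}}\Big).$$

We claim that for $k\le d$ they lie in

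$$\Sigma=\{\rho:\operatorname{Im}\rho\ge0,\ \operatorname{Re}\rho+\operatorname{Im}\rho\ge1\}.$$

This is the sector with vertex $1$ and arguments in $[0,3\pi/4]$.

If $\rho\in\Sigma$, then $\operatorname{Re}\rho+\operatorname{Im}\rho\le(\operatorname{Re}\rho+\operatorname{Im}\rho)^2\le2|\rho|^2$. So $X=1-S+P/\rho$ satisfies $\operatorname{Im}X\ge0$ and

$$\operatorname{Re}X-\operatorname{Im}X=1-S+P\,\frac{\operatorname{Re}\rho+\operatorname{Im}\rho}{|\rho|^2}\ge1-\Gamma\ge0 .$$

Thus $X=0$ or $\arg X\in[0,\pi/4]$. The factor $k/(\alpha-k)$ has argument in $[0,\pi/2]$, and the claim follows by induction. Since $0\notin\Sigma$, we conclude that $B_{d+1}(\alpha)\ne0$.

*Case $P>0$.* Let $\lambda_1,\lambda_2$ be the eigenvalues of $A$. In the appendix we prove that

$$B_{k+1}(k)=\prod_{j=0}^k\big[-c\,(j\lambda_1+(k-j)\lambda_2)\big]. \tag{5.2}$$

For $k\ge1$ the factors have positive real parts, and the nonreal ones come in conjugate pairs. Hence the monic polynomial $C_k=B_{k+1}/\alpha$ satisfies $C_k(k)>0$.

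We show by induction that $C_k$ has $k$ simple real zeros, all less than $k$, which are strictly interlaced by those of $C_{k-1}$. This is clear for $k=1$. For $k\ge2$, at a zero $\xi<k-1$ of $C_{k-1}$, the recurrence gives

$$C_k(\xi)=kP(\xi-k+1)C_{k-2}(\xi).$$

These values alternate in sign, and the one at the largest zero is negative. So $C_k$ has a zero in each of the $k-2$ gaps, and one between the largest $\xi$ and $k$. Its sign at $-\infty$ gives one more below the smallest $\xi$. This completes the induction, and $B_{d+1}=\alpha C_d$ has all its zeros below $d$. ∎

To treat large degree and large $\Lambda$ together, we use the recurrence

$$\tilde B_0=1,\qquad\tilde B_1=\beta,\qquad \tilde B_{k+1}=(\beta-k\tilde S)\tilde B_k+k\tilde P\big(\beta-\nu(k-1)\big)\tilde B_{k-1} \tag{5.3}$$

with real parameters $(\tilde S,\tilde P,\nu)$. For $\nu>0$, the polynomials $\nu^kB_k(\beta/\nu)$ satisfy (5.3) with parameters $(\nu S,\nu P,\nu)$.

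**Lemma 5.3.** *If the parameters range over a bounded set, there is an $R$, independent of $D$, such that all zeros of $\tilde B_D$ satisfy $|\beta|\le RD$.*

*Suppose that $D\to\infty$ along a sequence, while the parameters converge to $(\tilde S,\tilde P,\nu)$. Let $z_0$ be a simple zero of*

$$(z-\tilde S)^2+4\tilde P(z-\nu) \tag{5.4}$$

*with $\operatorname{Re}z_0>0$. Then*

$$\liminf\ D^{-1}\max\{\operatorname{Re}\beta:\tilde B_D(\beta)=0\}\ \ge\ \operatorname{Re}z_0 .$$

*Proof.* Put $\beta=Dz$, $y_k=k/\beta$ and $\rho_k=\tilde B_{k+1}/(\beta\tilde B_k)$ for $k<D$. With the parameters belonging to $D$,

$$\rho_0=1,\qquad\rho_k=1-\tilde Sy_k+\frac{\tilde Py_k(1-\nu y_{k-1})}{\rho_{k-1}} .$$

We have $|y_k|\le1/|z|$. If $|z|\ge R$ and $R$ is large, each of these maps sends the disc $|\rho-1|\le\frac12$ into itself with Lipschitz constant at most $\frac12$. No $\rho_k$ vanishes, which proves the first assertion.

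For the limiting parameters and $|y|\le1/R$, let $\rho(y)$ be the solution in that disc of

$$\rho=1-\tilde Sy+\tilde Py(1-\nu y)/\rho. \tag{5.5}$$

Fix a real $z>R$. The contraction gives $|\rho_k-\rho(y_k)|\le\frac12|\rho_{k-1}-\rho(y_{k-1})|+o(1)$ uniformly in $k$. Hence $\rho_k=\rho(y_k)+o(1)$ uniformly. If $Dz_1,\dots,Dz_D$ are the zeros of $\tilde B_D$, then

$$\Omega_D(z):=\frac1D\sum_{j=1}^D\log(z-z_j)-\log z=\frac1D\sum_{k<D}\log\rho_k\ \longrightarrow\ z\int_0^{1/z}\log\rho(y)\,dy. \tag{5.6}$$

Suppose that, along a subsequence, all $\operatorname{Re}z_j\le x_0$ for some $0<x_0<\operatorname{Re}z_0$. With principal logarithms, the functions $\Omega_D$ are holomorphic on the half plane $\operatorname{Re}z>x_0$. They are locally uniformly bounded there, because $|z_j|\le R$. By Vitali's theorem they converge to a holomorphic function $\Omega$.

By (5.6), $\Omega-z\Omega'=\log\rho(1/z)$ for large real $z$. Equation (5.5) and the identity theorem then give

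$$\big(2z\,e^{\Omega-z\Omega'}-z+\tilde S\big)^2=(z-\tilde S)^2+4\tilde P(z-\nu)$$

throughout the half plane. This is impossible, since the square of a holomorphic function has no simple zero. ∎

*Proof of Theorem 5.1.* (a) The hypothesis $A+A^T\preceq0$ gives $c\ge0$, and (5.1) gives $\Gamma\le\Lambda/8\le1$. Apply Lemma 5.2.

For the other parts, we note that every real $c$ with $\det(I+cA)<0$ comes from a direction. Indeed, the eigenvalues are then real, and $c$ lies strictly between $-1/\lambda_1$ and $-1/\lambda_2$. These are the values of the continuous function $c(v)$ at the eigenvectors. Writing $c=\mu|\tau|/\delta$, we have

$$S=2-\mu\Lambda,\qquad P=1-\mu(1-\mu)\Lambda,\qquad\Gamma=\mu(1-2\mu)\Lambda. \tag{5.7}$$

(b) For $\mu=\frac14$ we have $\Gamma=\Lambda/8>1$, and $\Gamma>1$ implies $P<0$ by (5.1). So $\Gamma>1$ on an open arc of directions. For each of them, the zeros of (5.4) with parameters $(S,P,1)$ are $\Gamma\pm2\sqrt{Pc^2\delta}$. They are distinct and have real part $\Gamma$. Lemma 5.3 gives $\liminf_{d\to\infty}\alpha_d/d\ge\Gamma>1$.

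(c) Fix $\mu\in(0,1)$. By (5.7), it comes from a direction when $\Lambda$ is large. With $\nu=1/(\mu\Lambda)$, the parameters in (5.3) tend to $(-1,\mu-1,0)$ as $\Lambda\to\infty$.

For $\mu=\frac14$, the limiting polynomial (5.4) is $z^2-z+1$, whose zeros are simple with real part $\frac12$. Hence there are $d_0$ and $\Lambda_1$ such that $\alpha_d\ge\Lambda d/12$ whenever $d\ge d_0$ and $\Lambda\ge\Lambda_1$. Otherwise a sequence with $d,\Lambda\to\infty$ would contradict Lemma 5.3.

Now fix $3\le d<d_0$. The limiting recurrence is

$$\tilde B_{k+1}=(\beta+k)\tilde B_k-k(1-\mu)\beta\tilde B_{k-1}.$$

It gives $\tilde B_D=\beta^D$ when $\mu=0$, and in general $\tilde B_D(0)=0$ and $\tilde B_D'(0)=d!\,\mu$. Thus

$$\tilde B_D(\beta)/\beta=\beta^d+\mu\big(d!+O(\beta)\big).$$

Substitute $\beta=\mu^{1/d}y$ and divide by $\mu$. As $\mu\to0$, the polynomial tends to $y^d+d!$, which has a zero with argument $\pi/d<\pi/2$. So for some $\mu=\mu_d\in(0,1)$, the limiting $\tilde B_D$ has a zero with positive real part. By continuity of zeros, $\alpha_d/\Lambda$ is bounded below by a positive constant for this $\mu$ and all large $\Lambda$. Only finitely many $d$ are involved, so the lower bound follows.

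Finally, suppose that $A+A^T\preceq0$. The symmetric part of $-A^{-1}$ is positive semidefinite with trace $|\tau|/\delta$, and $c$ is its Rayleigh quotient at $Av$. So $0\le\mu\le1$. With $\nu=1/\Lambda$, the parameters are bounded by (5.7), and the first part of Lemma 5.3 gives the upper bound. ∎

## 6. Lower bounds for the patchy method

We now return to the bounds (1.2) and Theorem 3.2. The next lemma supplies the examples.

**Lemma 6.1.** *Let $d\ge2$ and $\alpha>d+2$. There is a planar problem satisfying §2.1, with $f$ linear, $g$ constant, $r=1$ and $q$ polynomial, and a direction $v$ such that $\alpha_d(v)=\alpha$ and $\Theta\notin\mathcal N$. We may require either that $(F,G)$ be controllable or that $g\equiv0$.*

*Proof.* By (4.1) and (4.2), $\alpha_d$ is a continuous function of $(c,\tau,\delta)$ on the connected set $\tau<0<\delta$. It equals $d$ at $c=0$. For $d\ge3$ it is unbounded by Theorem 5.1(c). For $d=2$, note that $c^2\delta=1$ gives $S=P$, and then

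$$B_3=\alpha(\alpha^2-2S),\qquad B_4=\alpha(\alpha^3-8S\alpha+6S^2). \tag{6.1}$$

Taking $c=-1$ and $\delta=1$ gives $\alpha_2=\sqrt{4+2|\tau|}$, which is also unbounded. So some triple gives the required value.

Let $v=(1,0)^T$ and $Av=(-c,1)^T/(1+c^2)$. Choose the second column of $A$ to give trace $\tau$ and determinant $\delta$. Let $X$ solve $A^TX+XA=-I$. For small $s\ge0$, set

$$g=G=sv,\qquad f(x)=(A+GG^TX)x,\qquad r=1,\qquad \pi=\tfrac12x^TXx+\Theta,$$

with $\Theta\notin\mathcal N$, and define $q$ by (1.3). The closed loop matrix is $A$, and $Q=I-XGG^TX$ is positive definite. The pair $(F,G)$ is controllable if $s>0$.

By (1.3), any trajectory from $x$ to the origin costs $\pi(x)+\frac12\int(u-\kappa)^2dt$, where $\kappa=-G\cdot\nabla\pi$. Hence $\pi$ is the optimal cost near the origin. ∎

**Theorem 6.2.** *Suppose that $\alpha=\alpha_d(v)>d+2$ and $\Theta\notin\mathcal N$, and let $0<\epsilon<\alpha-d-2$. There are $\eta,K>0$ and $L>1$ for which the following statements hold.*

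*(a) The points*

$$x^i=\big(1+(i-1)\eta\big)hv,\qquad 1\le i\le N, \tag{6.2}$$

*form a $1$-outgoing sequence. For each large $N$ and all sufficiently small $h$, depending on $N$,*

$$\mathcal E_N\ge K^{-1}N^{\alpha-\epsilon}h^{d+2}.$$

*(b) Let $x^i=(1+\eta)^{i-1}t_1v$ for $1\le i\le N$, and let $h$ be the longest step. For each large $N$ and all sufficiently small $t_1$, depending on $N$,*

$$\mathcal E_N\ge K^{-1}L^Nh^{d+2}.$$

*(c) Every $\eta$-radial sequence with $t_N\ge\eta/2$ and $t_1$ sufficiently small contains a point $x^j$ with*

$$\|x^j\|\le K\,t_1^{\,1-d/(\alpha-2-\epsilon)},\qquad |\pi(x^j)-\pi^j(x^j)|\ge\pi(x^j)/K .$$

*(d) Suppose in addition that $g\equiv0$, $f(x)=Ax$ and $\alpha+\epsilon<2d+2$. Continue (6.2) to the last $N$ with $t_N\le\eta$. For all small $h$, every step of the method is defined, and*

$$\mathcal E_N\ge K^{-1}h^{-(\alpha-d-2-\epsilon)}\longrightarrow\infty\qquad(h\to0).$$

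By Lemma 6.1 and part (a), the exponent $\gamma$ in Theorem 3.2 cannot be bounded in terms of $d$, $n$ and $\theta$ when $d\ge2$. By part (b), no subexponential factor can replace $L^i$ in (1.2) for general sequences, with constants independent of the Al'brekht patch.

Part (d) concerns the polynomials computed by (P1)–(P4) at the prescribed points. Once their relative error is large, we do not claim that their level curves still bound patches.

*Proof.* Take $\eta$ from Theorem 4.2(b).

In (a) and (b), the ratio $t_N/t_1$ is fixed while $t_1\to0$. The sequences are eventually $\eta$-radial, and the upper bound in (4.4) gives $\mathcal E_m/t_m^2\to0$. Hence $m=N$. In (a) we have $t_N/t_1\ge\eta N$, and the lower bound in (4.4) gives the claim. In (b) we have $h\le t_N$, and (4.4) gives

$$\mathcal E_N\ge K^{-1}t_N^{d+2}(t_N/t_1)^{\alpha-d-2-\epsilon}.$$

So we may take $L=(1+\eta)^{\alpha-d-2-\epsilon}$ and enlarge $K$.

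For (c), either $t_m<Kt_1$, or (4.4) and $\mathcal E_m\le Kt_m^2$ give $t_1^d(t_m/t_1)^{\alpha-2-\epsilon}\le K^2$. In both cases $t_m\le Ct_1^{1-d/(\alpha-2-\epsilon)}$, which is less than $\eta/2$ for small $t_1$. Thus $m<N$ and $\mathcal E_m\ge t_m^2/K$. Since $\pi(x^j)\le Ct_m^2$ for $j\le m$, the claim follows.

For (d), we show that (4.11) holds under the weaker hypothesis

$$\sigma_i^d\|E^i\|\le\eta. \tag{6.3}$$

Drop the index $i$. Here $H_t(x,\nabla\Pi)=\mathcal L(\Pi-U_t)$, so admissibility is an affine condition. However large $E$ is, we therefore have

$$\chi:=\Pi-U_t=\chi_E+t^d(J_v\Theta_t-\Theta_t).$$

At $y=e^\sigma v$ the computed optimal direction is $Ay\perp w$, and $\mathcal L\chi(y)=O(\sigma^{D}(\|E\|+t^d))$. Under (6.3), the root in (P2) is

$$z=\frac{\mathcal LU_t(y)}{\mathcal LU_t(y)+\mathcal L\chi(y)}=1+O\big(\sigma^{D}(\|E\|+t^d)\big)>0 .$$

So the step is defined. The new $E_k$ equals $e^{(k-2)\sigma}\partial_w^k\chi(y)$, except that for $k=1$ there is the additional term

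$$e^{-\sigma}(z-1)\partial_w\Pi(y)=O\big(\sigma^{D}(1+\|E\|)(\|E\|+t^d)\big)=O\big(\sigma\eta(\|E\|+t^d)\big).$$

Expanding $\partial_w^k\chi(y)$ to first order in $\sigma$ gives (4.11).

After decreasing $\eta$ if necessary, we obtain (4.12) and (4.13) up to the first index at which (6.3) fails. But $\sigma_i\le h/t_i$, so (4.12) gives

$$\sigma_i^d\|E^i\|\le h^d\|Y^i\|\le Ch^{2d+2-\alpha-\epsilon}.$$

For small $h$, therefore, (6.3) never fails. Since $t_N\ge\eta/2$, the result follows from (4.12) and (4.13) at $i=N$. ∎

These examples extend to every $n>2$. Append states with dynamics $\dot x'=-x'$ and running cost $\|x'\|^2$, and keep the patch points in the plane $x'=0$. The planar polynomials plus $\frac12\|x'\|^2$ satisfy (P1)–(P4), so the errors are unchanged.

## 7. The double integrator

The linear-quadratic part of the test problem in [6] is the case $\omega=1$ of

$$\min_u\ \frac12\int_0^\infty(x_1^2+\omega x_2^2+u^2)\,dt,\qquad\dot x_1=x_2,\quad\dot x_2=u .$$

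For $\omega>0$, the Riccati equation gives

$$A=\begin{pmatrix}0&1\\-1&-\sqrt{\omega+2}\end{pmatrix},\qquad A+A^T\preceq0,\qquad\Lambda=\omega+2 .$$

By Theorem 5.1, the root condition holds for all degrees and all directions if and only if $\omega\le6$. So the test problem of [6] is free of the instability found here. For any $\omega>6$, the instability appears at all large degrees, for generic higher order terms of $q$.

The experiments in [6] use $d=3$, where we can calculate by hand. For $\omega>2$, the value $c=1$ gives $S=P=2-\sqrt{\omega+2}<0$, so it comes from a direction. The cubic factor of $B_4$ in (6.1) has exactly one real zero, and its zeros sum to $0$. If $S\le-22$, the cubic is positive at $-10$. Its real zero is then below $-10$, and its complex zeros have real part greater than $5=d+2$. Hence the root condition fails at this degree for every $\omega\ge574$.

For example, $\omega=8462$ gives $S=-90$ and

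$$B_4=\alpha(\alpha+30)(\alpha^2-30\alpha+1620),\qquad\alpha_3=15 .$$

For generic $q^{[5]}$ and any $\epsilon>0$, the error along (6.2) with small $\eta$ then grows like $i^{15\pm\epsilon}h^5$, in the sense of (4.4). A fixed relative error is reached within distance $O(h^{10/13-\epsilon})$ of the origin. In the same region, the relative error of Al'brekht's polynomial alone tends to zero.

## 8. Appendix: proof of (5.2)

Both sides are polynomials in $c,\lambda_1,\lambda_2$. So we may assume that $a_1=1+c\lambda_1$ and $a_2=1+c\lambda_2$ are distinct. Put $\mu=(1-a_2)/(a_1-a_2)$. For $\alpha=k$, the solution of (4.10) with $\psi(0)=1$ is

$$\psi(s)=(1+a_1s)^{\mu k}(1+a_2s)^{(1-\mu)k}.$$

The substitution $y=s/(1+a_2s)$ gives

$$\frac{B_{k+1}(k)}{(k+1)!}=\operatorname*{Res}_{s=0}\frac{\psi(s)}{s^{k+2}}=\operatorname*{Res}_{y=0}\frac{(1+(a_1-a_2)y)^{\mu k}}{y^{k+2}}=\binom{\mu k}{k+1}(a_1-a_2)^{k+1}.$$

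Hence $B_{k+1}(k)=\prod_{j=0}^k(\mu k-j)(a_1-a_2)$. The factor of index $j$ is $k(1-a_2)-j(a_1-a_2)=-c(j\lambda_1+(k-j)\lambda_2)$. ∎
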